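\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\title{Brownian Paths between Barriers:\\ Exact Interpolation and Extrapolation at Uniformly Bounded Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider exact sampling of Brownian motion and Brownian bridges conditioned to stay between two barriers. For a fixed interval, Herbei and Somnath obtained envelopes that give acceptance probability about $0.70$ or more for extrapolation from a boundary point. Their interpolation scheme has no such guarantee, and its acceptance probability can be arbitrarily small. We prove two-sided envelopes, valid for all endpoints, whose relative gap is asymptotically sharp for small times. We then give samplers with closed-form proposals that accept with probability at least $30/31$ for extrapolation from the boundary, and at least $1/3$ for interpolation, for all parameter values. Our main result covers any two piecewise linear barriers with $n$ pieces, with a pinned or a free endpoint. After a set-up of cost polynomial in $n$ and $1/\eps$, a whole skeleton is proposed in expected time $O(n)$ and accepted with probability at least $1-\eps$. None of the bounds depends on the times, the barriers, the endpoints or the survival probability.
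\end{abstract}

\section{Introduction}
\label{sec:intro}

A sampler for constrained Brownian paths is usually called from inside a larger Monte Carlo scheme, with times and endpoints that are themselves random. It may be given a very short time step, an endpoint on a barrier, or a survival event of negligible probability. One therefore wants a sampler that is exact and whose expected cost is bounded over all inputs. We construct such samplers for \emph{extrapolation}, where the final value of the path is free, and for \emph{interpolation}, where it is prescribed.

For a fixed interval the relevant densities are theta series, which can be handled by Devroye's series method \cite{devroye81,devroye86}. Extrapolation from an interior point was treated by Devroye \cite{devroye10}, who emphasizes uniformly bounded cost, and by Herrmann and Zucca \cite{hz}. The work closest to ours is that of Herbei and Somnath \cite{hs}. Their Theorem~1 gives two upper envelopes for the density of a path started on the boundary, from which they obtain a worst-case acceptance probability of about $0.70$. They also give exact interpolation algorithms for interior and boundary endpoints. These propose from one of the two factors of the target density, and we show in Section~\ref{sec:remarks} that the acceptance probability can be exponentially small. Bridges confined to layers are also sampled in \cite{bpr08,bpr12,pjr}, in part with Bessel bridge proposals; we know of no bound on the cost of those methods that is uniform in the parameters.

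Two other lines of work are relevant. Py\'c, Serafin and \.Zak \cite{psz} proved two-sided estimates of the correct order for the killed kernel. Their lower and upper constants are $0.25$ and $4.02$ for the boundary kernel at small times, and $0.0029$ and $2413$ for the two-point kernel at all times. For piecewise linear barriers, much is known about computing the survival probability \cite{nfk,yd,lb}. Sampling the conditioned path is related to sampling truncated Gaussian vectors, where the guarantee in \cite{chopin} decays exponentially with the dimension and that in \cite{botev} concerns a tail limit.

We prove the following.
\begin{itemize}
\item On the unit interval, the killed kernel at time $t\le1/2$ lies between $1-t$ and $1$ times an elementary product, and the factor $1-t$ is optimal up to an exponentially small term (Theorem~\ref{thm:env}).
\item Extrapolation from the boundary can be done with acceptance probability at least $30/31$ (Theorem~\ref{thm:extrap}). Interpolation can be done with acceptance probability at least $1/3$ for all times and endpoints (Theorem~\ref{thm:interp}). Neither sampler needs any set-up.
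\item Both constants can be raised to $1-\eps$, for an entire skeleton at once and between arbitrary piecewise linear barriers (Theorem~\ref{thm:main}). The set-up cost is polynomial in $1/\eps$ and the number of pieces, and depends on nothing else.
\end{itemize}
To our knowledge, these are the first parameter-free cost bounds for interpolation in an interval and for sampling between piecewise linear barriers.

Several ingredients of the last result are borrowed. Centring a constrained Gaussian law at its mode is used in \cite{mb}. Shrinking towards an interior point is a standard device in sampling from convex bodies; see for example \cite{mv}. Blanchet, Jin and Liu \cite{bjl} build exact proposals for unconstrained diffusion bridges from a weighted graph of spatial cells. What we add is a choice of cell sizes, and an analysis, that are insensitive to the geometry of the barriers.

Section~\ref{sec:prel} fixes notation and the cost model. Section~\ref{sec:sampling} contains the envelopes, the algorithms and a comparison with \cite{hs}. Section~\ref{sec:concl} concludes, and the proofs are collected in the appendices.

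\section{Preliminaries}
\label{sec:prel}

Brownian scaling reduces the interval $[0,a]$ to $[0,1]$, with times divided by $a^2$, so we take $a=1$. The symbols $\sU,\sU',\sU_0,\sU_1,\dots$ denote independent uniform variates on $(0,1)$, drawn afresh at each use. Put
\[
\varphi_t(r)=\frac{e^{-r^2/(2t)}}{\sqrt{2\pi t}},\qquad
\ell_t(r)=re^{-r^2/(2t)},\qquad
q_t(x,y)=\varphi_t(y-x)\bigl(1-e^{-2xy/t}\bigr).
\]
Thus $q_t$ is the transition density of Brownian motion killed at $0$. The transition density $g_t$ of Brownian motion killed at $0$ and $1$, and the associated boundary kernel $h_t$, are \cite{bs,hs}
\begin{align}
g_t(x,y)&=\sum_{k\in\mathbb Z}\bigl[\varphi_t(y-x+2k)-\varphi_t(y+x+2k)\bigr]
=2\sum_{k\ge1}e^{-k^2\pi^2t/2}\sin(k\pi x)\sin(k\pi y),\label{eq:g}\\
h_t(y)&=\sum_{k\in\mathbb Z}\ell_t(y+2k)
=\sqrt2\,(\pi t)^{3/2}\sum_{k\ge1}k\,e^{-k^2\pi^2t/2}\sin(k\pi y).\label{eq:h}
\end{align}
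The function $h_t$ is odd about both $0$ and $1$. Termwise integration therefore gives the following identity, which appears in the proof of \cite[Theorem~10]{psz}:
\begin{equation}
g_t(x,y)=\frac1{\sqrt{2\pi t^3}}\int_{|x-y|}^{\min\{x+y,\,2-x-y\}}h_t(r)\,dr .
\label{eq:gh}
\end{equation}
A Brownian bridge from $x$ to $y$ of duration $t$ stays in $[0,1]$ with probability
\[
S_t(x,y)=g_t(x,y)/\varphi_t(y-x).
\]
Given survival up to time $t$, a Brownian motion started at $x$ has density proportional to $g_t(x,\cdot)$ at time $t$. Given survival on $[0,T]$, a bridge from $x$ to $z$ has at time $t\in(0,T)$ the density
\begin{equation}
g_t(x,y)\,g_{T-t}(y,z)/g_T(x,z),\qquad 0<y<1 .
\label{eq:bridge}
\end{equation}

As in \cite{hs}, a prescribed endpoint on a barrier is understood as a limit from the interior. In formulas, each factor that vanishes at such an endpoint is divided by the distance to the barrier before the limit is taken. At $x=0$, for example, $g_t(x,y)$, $\sin(\pi x)$ and $1-e^{-cx}$ are read as $2h_t(y)/\sqrt{2\pi t^3}$, $\pi$ and $c$. All our envelope inequalities pass to this limit, and so do their integrals, by dominated convergence. It therefore suffices to prove them for interior endpoints.

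The next result controls the behaviour of the survival probability near a barrier. It involves no constants and holds for all times.

\begin{proposition}
\label{prop:mono}
Let $t>0$ and $0<y<1$.
\begin{enumerate}
\item The functions $x\mapsto g_t(x,y)/q_t(x,y)$ and $x\mapsto h_t(x)/\ell_t(x)$ are non-increasing on $(0,1)$.
\item For all $x,c,\theta\in[0,1]$,
\[
S_t\bigl((1-\theta)x+\theta c,\,y\bigr)\ge(1-\theta)\,S_t(x,y).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:mono}.
\end{proof}

We use the real-number model of \cite{devroye86}. Arithmetic operations, comparisons, integer parts, elementary functions, table look-ups and uniform variates each have unit cost. Series must be summed term by term. All constants implied by $O(\cdot)$ are absolute. If a proposal has density proportional to an envelope $E\ge f$ and is accepted when $\sU E\le f$, then the output has density proportional to $f$, and the acceptance probability is $\int f/\int E$. The series method decides this inequality exactly from convergent upper and lower bounds on $f$.

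\section{Uniformly Fast Interpolation and Extrapolation under Survival: Envelopes and Algorithms}
\label{sec:sampling}

\subsection{Extrapolation in an interval}
\label{sec:extrap}

If the two barriers acted independently, the kernels would be
\begin{align*}
\bar g_t(x,y)&=\varphi_t(y-x)\bigl(1-e^{-2xy/t}\bigr)\bigl(1-e^{-2(1-x)(1-y)/t}\bigr),\\
\bar h_t(y)&=ye^{-y^2/(2t)}\bigl(1-e^{-2(1-y)/t}\bigr).
\end{align*}

\begin{theorem}
\label{thm:env}
For all $t>0$ and $x,y\in[0,1]$,
\[
g_t(x,y)\le\bar g_t(x,y),\qquad h_t(y)\le\bar h_t(y).
\]
If $t\le1/2$, then also
\[
g_t(x,y)\ge(1-t)\,\bar g_t(x,y),\qquad h_t(y)\ge(1-t)\,\bar h_t(y).
\]
As $t\to0$, the infima of $g_t/\bar g_t$ on $(0,1)^2$ and of $h_t/\bar h_t$ on $(0,1)$ both equal $1-t+O(e^{-4/t})$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:env}.
\end{proof}

The small-time bound in \cite[Theorem~1]{hs} is $h_t(y)\le\ell_t(y)+y\sum_{k\ge1}e^{-k^2/(2t)}$. Theorem~\ref{thm:env} removes the second term, reduces the first, and supplies a matching lower bound.

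For larger times we use $|\sin(k\pi y)|\le k\sin(\pi y)$, as in \cite[Theorem~8]{psz}. Since
\[
\sum_{k\ge2}k^2e^{-(k^2-4)\pi^2/12}=4+0.1473\ldots+0.0008\ldots+\cdots<4.15,
\]
the sine series in \eqref{eq:g} gives
\begin{equation}
\left|\frac{g_t(x,y)}{2e^{-\pi^2t/2}\sin(\pi x)\sin(\pi y)}-1\right|
\le d_t:=4.15\,e^{-3\pi^2t/2}<0.352,\qquad t\ge\tfrac16 .
\label{eq:large}
\end{equation}

Consider now a Brownian motion started at $0$, so that the target is proportional to $h_t$. A start at $1$ follows by reflection. Interior starts are covered by \cite{devroye10} and by Theorem~\ref{thm:main} below. For $t\le1/7$ we take the envelope $E(y)=\ell_t(y)$ on $[0,1]$. For $t>1/7$ we keep two terms of the sine series and take
\[
E(y)=\frac{31}{30}\sqrt2\,(\pi t)^{3/2}e^{-\pi^2t/2}\sin(\pi y)\bigl(1+\vartheta\cos(\pi y)\bigr),
\qquad \vartheta=\frac{120}{31}e^{-3\pi^2t/2}<\frac12 .
\]

\begin{algorithm}[ht]
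\caption{Extrapolation from the boundary point $0$.}
\label{alg:extrap}
\begin{algorithmic}[1]
\STATE If $t\le1/7$, set $Y=\bigl[-2t\log\bigl(1-\sU(1-e^{-1/(2t)})\bigr)\bigr]^{1/2}$.
\STATE If $t>1/7$, set $H=2\sU-1$, replace $H$ by $-H$ if $2\sU'>1+\vartheta H$, and set $Y=\pi^{-1}\arccos H$.
\STATE If $\sU_0E(Y)\le h_t(Y)$, output $Y$. Otherwise start again.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:extrap}
For every $t>0$, Algorithm~\ref{alg:extrap} is exact and its acceptance probability is at least $30/31$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:extrap}.
\end{proof}

\subsubsection{Approximating sequences}

A uniform cost bound requires control of the \emph{relative} error of the truncated series, including near the zeros of the kernels. Let $m\ge1$. For $t>1/2$, let $g_t^{(m)}$ and $h_t^{(m)}$ consist of the first $m$ terms of the sine series. For $t\le1/2$, truncate the image series symmetrically about the nearer barrier:
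\[
h_t^{(m)}(r)=\sum_{k=-m}^{m}\ell_t(r+2k)\quad(r\le\tfrac12),\qquad
h_t^{(m)}(r)=\sum_{k=-m-1}^{m}\ell_t(r+2k)\quad(r>\tfrac12).
\]
Define $g_t^{(m)}$ by substituting $h_t^{(m)}$ into \eqref{eq:gh}. Since $\ell_t$ has the primitive $-te^{-r^2/(2t)}$, each of these approximations takes $O(m)$ operations.

\begin{proposition}
\label{prop:approx}
For all $t>0$ and $m\ge1$, and all spatial arguments in $[0,1]$,
\[
|g_t^{(m)}-g_t|\le e^{-2m^2}g_t,\qquad |h_t^{(m)}-h_t|\le e^{-2m^2}h_t .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:approx}.
\end{proof}

Every acceptance test in this paper has the form $\sU\le\alpha$, where $\alpha\in[0,1]$ is an elementary quantity times at most two kernel values. Let $\alpha^{(m)}$ be the corresponding approximation and let $\delta=e^{-2m^2}$. The interval
\[
\bigl[\alpha^{(m)}(1+\delta)^{-2},\ \alpha^{(m)}(1-\delta)^{-2}\bigr]
\]
contains $\alpha$ and has length at most $4\delta/(1-\delta)^2\le6\delta$. We increase $m$ until $\sU$ falls outside it. Hence
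\begin{equation}
\PP(\text{the test is undecided after stage }m)\le6e^{-2m^2},
\label{eq:test}
\end{equation}
and each test has expected cost $O(1)$. By Wald's identity, the expected cost of a draw is the expected cost of one trial divided by the acceptance probability.

\subsection{Interpolation in an interval}
\label{sec:interp}

We now sample from \eqref{eq:bridge}. Put $u=T-t$, and reverse time if necessary so that $t\le u$. For a standard normal vector $G$ in $\RR^3$, let
\[
\sR(m,\sigma)=\bigl|(m,0,0)+\sigma G\bigr|.
\]
There are three cases. In each we give an envelope $E$ for $g_t(x,\cdot)g_u(\cdot,z)$ and a variate $Y$ with density proportional to $E$.

\medskip\noindent
\textbf{Case I:} $u\le1/6$. Let $\mu=(ux+tz)/T$ and $\sigma^2=tu/T$. Apply the reflection $y\mapsto1-y$ if necessary, so that $\mu\le1/2$. The proposal is the classical marginal of a three-dimensional Bessel bridge:
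\begin{align*}
E(y)&=\bigl(1-e^{-2(1-x)/t}\bigr)\bigl(1-e^{-2(1-z)/u}\bigr)\,q_t(x,y)\,q_u(y,z),\qquad y>0,\\
Y&=\sR(M,\sigma),\qquad M=\Bigl[\mu^2+2\sigma^2\log\bigl(1-\sU(1-e^{-2xz/T})\bigr)\Bigr]^{1/2}.
\end{align*}

\noindent
\textbf{Case II:} $t\le1/6<u$. Reflect if necessary so that $x\le1/2$. With $\kappa=1+\pi^2t/3$, take
\begin{align*}
E(y)&=2\pi(1+d_u)e^{-\pi^2u/2}\sin(\pi z)\,q_t(x,y)\,y\,e^{-\pi^2y^2/6},\qquad y>0,\\
Y&=\sR\bigl(x/\kappa,\sqrt{t/\kappa}\,\bigr).
\end{align*}

\noindent
\textbf{Case III:} $t>1/6$. Take
\begin{align*}
E(y)&=4(1+d_t)(1+d_u)e^{-\pi^2T/2}\sin(\pi x)\sin(\pi z)\sin^2(\pi y),\qquad 0<y<1,\\
Y&=\pi^{-1}\arccos\bigl(\sqrt{\sU}\cos(\pi\sU')\bigr).
\end{align*}

\begin{algorithm}[ht]
\caption{Interpolation from $x\in[0,1]$ to $z\in[0,1]$.}
\label{alg:interp}
\begin{algorithmic}[1]
\STATE Reverse time and reflect as described, and select Case I, II or III.
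\STATE Generate $Y$.
\STATE If $Y\ge1$ or $\sU_0E(Y)>g_t(x,Y)g_u(Y,z)$, go to step 2.
\STATE Output $Y$, or $1-Y$ if a reflection was applied.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:interp}
For all $0<t<T$ and $x,z\in[0,1]$, Algorithm~\ref{alg:interp} is exact. In Cases I, II and III its acceptance probability is at least
\[
\frac{1-T}2,\qquad 0.701\,\frac{1-d_T}{1+d_u},\qquad \frac{1-d_T}{(1+d_t)(1+d_u)},
\]
respectively. In particular it is always at least $1/3$, and a draw has expected cost $O(1)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:interp}.
\end{proof}

By the Markov property, the values at $k$ ordered times can be drawn one after another. Since the bound is uniform, this takes at most $3k$ proposals on average, however the times are spaced.

\subsection{Survival between piecewise linear barriers}
\label{sec:corridor}

Let $0=t_0<\dots<t_n=T$ and $\sigma_i=\sqrt{t_i-t_{i-1}}$. On each closed interval $[t_{i-1},t_i]$ we are given affine functions $f_i^-<f_i^+$, and the path must stay between them. The barriers may jump at the times $t_i$. For $0<i<n$, let $I_i$ be the interval of values allowed at $t_i$ by both adjacent pieces. We assume that it has positive length, since otherwise survival has probability zero.

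The path starts at $x\in[f_1^-(0),f_1^+(0)]$, and we set $I_0=\{x\}$. For extrapolation, $I_n=[f_n^-(T),f_n^+(T)]$. For interpolation, $I_n=\{z\}$ for a point $z$ of that interval, and $n\ge2$. The \emph{skeleton} is the vector of values of the conditioned path at $t_0,\dots,t_n$.

\begin{theorem}
\label{thm:main}
Let $0<\eps\le1/2$. For all such barriers and endpoints, and for both extrapolation and interpolation, Algorithm~\ref{alg:main} below samples the skeleton exactly. Moreover:
\begin{enumerate}
\item its deterministic set-up takes $O\bigl(n^6\eps^{-2}\log^3(2n/\eps)\bigr)$ operations;
\item each trial is accepted with probability at least $1-\eps$;
\item after the set-up, each independent skeleton, together with the values of the path at any $k$ further ordered times, has expected cost $O(n+k)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

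The two problems of \cite{hs} are the cases $n=1$ and $n=2$ with constant barriers. For them the theorem gives acceptance probability at least $1-\eps$, with a set-up cost bounded in terms of $\eps$ alone. The order $n+k$ in part~3 is optimal, since it is the size of the output.

\subsubsection{The target density and its local scales}

Let $w_i=f_i^+-f_i^-$, and let $W$ be a Brownian bridge on $[t_{i-1},t_i]$. Consider the process
\begin{equation}
\frac{W_s-f_i^-(s)}{w_i(s)},\qquad\text{indexed by the new time}\quad \frac{s-t_{i-1}}{w_i(t_{i-1})\,w_i(s)} .
\label{eq:doob}
\end{equation}
A comparison of means and covariances shows that it is a Brownian bridge of duration $\tau_i=\sigma_i^2/(w_i(t_{i-1})w_i(t_i))$. This transformation goes back to Doob \cite{doob}. The skeleton therefore has density proportional to
\begin{equation}
e^{-\cE(y)}\prod_{i=1}^n S_{\tau_i}\!\left(\frac{y_{i-1}-f_i^-(t_{i-1})}{w_i(t_{i-1})},\frac{y_i-f_i^-(t_i)}{w_i(t_i)}\right),
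\qquad \cE(y)=\sum_{i=1}^n\frac{(y_i-y_{i-1})^2}{2\sigma_i^2},
\label{eq:skeleton}
\end{equation}
on $I_0\times\dots\times I_n$; compare \cite{nfk}.

Let $\gamma$ be the minimizer of $\cE$ on this box, known as the taut string. Put $Q_i=I_i-\gamma_i$, $Q=Q_0\times\dots\times Q_n$ and $\lambda_i=\partial_i\cE(\gamma)$. Then $0\in Q_i$, and minimality gives $\lambda_iw\ge0$ for all $w\in Q_i$. Let $P_i(v,w)$ be the $i$th survival factor in \eqref{eq:skeleton} at $(y_{i-1},y_i)=(\gamma_{i-1}+v,\gamma_i+w)$, set to zero outside $Q_{i-1}\times Q_i$. Define
\[
V_i(v,w)=\frac{(w-v)^2}{2\sigma_i^2}+\lambda_iw,\qquad F_i=e^{-V_i}P_i .
\]
For a vector $v$, put $V(v)=\sum_iV_i(v_{i-1},v_i)$ and $F(v)=\prod_iF_i(v_{i-1},v_i)$. On $Q$ we have $\cE(\gamma+v)=\cE(\gamma)+V(v)$. The skeleton minus $\gamma$ thus has density $F/Z$ with respect to $\nu_1\otimes\dots\otimes\nu_n$, where $Z$ is the normalizing constant. Here each $\nu_i$ is Lebesgue measure, except that $\nu_n$ is the unit mass at $0$ for interpolation. Let $n'\in\{n-1,n\}$ be the number of free coordinates.

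A coordinate can be confined by a narrow opening, by a large value of $|\lambda_i|$, or by such a constraint at a nearby time. To account for all three effects, define for $0\le i,j\le n$
\begin{gather*}
[-A_j,B_j]=\{w\in Q_j:\lambda_jw\le1\},\qquad
\Sigma_{ij}=\sum_{\min(i,j)<k\le\max(i,j)}\sigma_k,\\
A_i^*=\min_j(A_j+\Sigma_{ij}),\qquad B_i^*=\min_j(B_j+\Sigma_{ij}),\qquad
c_i=\frac{B_i^*-A_i^*}2,\qquad\rho_i=\frac{B_i^*+A_i^*}2 .
\end{gather*}
Both $A^*$ and $B^*$ change by at most $\sigma_i$ from index $i-1$ to index $i$. Consequently
\begin{equation}
[c_i-\rho_i,c_i+\rho_i]\subset[-A_i,B_i],\qquad |c_i-c_{i-1}|\le\sigma_i,\qquad|\rho_i-\rho_{i-1}|\le\sigma_i .
\label{eq:scales}
\end{equation}
At a prescribed endpoint $c_i=\rho_i=0$, and at every free coordinate $\rho_i>0$.

Let $\Gamma_\theta$ act on coordinate $i$ by $w\mapsto(1-\theta)w+\theta c_i$, and coordinatewise on pairs. We measure perturbations of the pair of coordinates $(i-1,i)$ by
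\[
\|(p,p')\|_i=\max\bigl\{|p|/\rho_{i-1},\ |p'|/\rho_i,\ |p'-p|/\sigma_i\bigr\},
\]
with $0/0=0$ and $r/0=\infty$ for $r>0$. The derivatives of $\log F_i$ are unbounded. The next lemma shows that a slight contraction nevertheless compensates for any small perturbation, everywhere.

\begin{lemma}
\label{lem:shrink}
If $0<\theta\le1/2$, $\omega\in\RR^2$ and $\|\mathbf p\|_i\le\theta$, then
$F_i(\Gamma_\theta\omega+\mathbf p)\ge e^{-6\theta}F_i(\omega)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemmas}.
\end{proof}

\subsubsection{The proposal}

Set
\[
\eta=\frac{\eps}{200n},\qquad R=2\log\frac{2\cdot8^n}{\eps},\qquad
s_i=\min\{\sigma_i,\rho_i\},\qquad\chi_i=\mathbf 1\{\sigma_i\le\rho_i\}.
\]
At step $i$ we sample $v_i-\chi_iv_{i-1}$. This is either the increment or the new position, whichever has the smaller scale.

For each $i=1,\dots,n$, cover $[-2R\rho_{i-1},2R\rho_{i-1}]$ by $O(Rn/\eta)$ consecutive disjoint intervals $C$ of length $\eta\rho_{i-1}/n$. Likewise cover $[-2Rs_i,2Rs_i]$ by $O(R/\eta)$ consecutive disjoint intervals $D$ of length $\eta s_i$. A range that reduces to $\{0\}$ is covered by the single set $\{0\}$. The \emph{cell} $(C,D)$ is
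\[
\{(v,w):v\in C,\ w-\chi_iv\in D\}.
\]
Let $\omega^\circ$ be its centre. Using Proposition~\ref{prop:approx}, compute a number $\bar F_i(C,D)$ such that
\begin{equation}
e^{18\eta}F_i(\Gamma_{3\eta}\omega^\circ)\le\bar F_i(C,D)\le e^{19\eta}F_i(\Gamma_{3\eta}\omega^\circ).
\label{eq:Fbar}
\end{equation}
Start from $b_n\equiv1$ on $\RR$ and define, for $i=n,\dots,1$,
\begin{equation}
M_i(C,D)=\bar F_i(C,D)\max_{w\in\chi_iC+D}b_i(w),\qquad
b_{i-1}(v)=\sum_D\nu_i(D)\,M_i(C,D)\quad(v\in C).
\label{eq:rec}
\end{equation}
Outside the intervals $C$, set $b_{i-1}=0$. This completes the set-up.

\begin{lemma}
\label{lem:mass}
On the cell $(C,D)$ we have $F_i(v,w)\,b_i(w)\le M_i(C,D)$. Moreover, $b_0(0)\le e^{\eps/2}Z$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemmas}.
\end{proof}

The cells will be shown to cover all skeletons with $V\le R$. The others are reached by an occasional dilation. For $X\in Q$, let $k(X)$ be the least integer $k\ge0$ with $V(X)\le2^kR$.

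\begin{algorithm}[ht]
\caption{One trial for the skeleton between piecewise linear barriers. Trials are repeated until one is accepted.}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $v_0=0$.
\FOR{$i=1,\dots,n$}
\STATE Find $C\ni v_{i-1}$. Choose $D$ with probability $\nu_i(D)M_i(C,D)/b_{i-1}(v_{i-1})$, and write $M_i=M_i(C,D)$.
\STATE Draw $\zeta$ uniformly from $D$ and set $v_i=\chi_iv_{i-1}+\zeta$. If $b_i(v_i)=0$, reject.
\ENDFOR
\STATE Draw $K$ with $\PP(K=k)=(1-\eps/2)(\eps/2)^k$ for $k\ge0$, and set $X=2^Kv$.
\STATE Reject unless $X\in Q$ and $k(X)=K$.
\STATE Accept and output $\gamma+X$ if $\sU_i\le\alpha_i$ for all $i=0,\dots,n$, and reject otherwise. Here
\[
\alpha_0=\Bigl(\frac{2^{2n+n'+1}}{\eps}\Bigr)^{K}e^{V(v)-V(X)},\qquad
\alpha_i=\frac{P_i(X_{i-1},X_i)\,e^{-V_i(v_{i-1},v_i)}\,b_i(v_i)}{4^KM_i}\quad(i\ge1).
\]
\end{algorithmic}
\end{algorithm}

\subsection{Computational remarks}
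\label{sec:remarks}

We first justify the claim made about \cite{hs} in the introduction. For interior endpoints and $u=T-t\le1/4$, their Algorithm~3 has acceptance probability
\[
\frac{\sqrt{2\pi u}\;g_T(x,z)}{\bigl(1-e^{-(1+z)^2/(2u)}\bigr)\int_0^1g_t(x,y)\,dy};
\]
see \cite[Section~3.3]{hs}. Take $x=1/4$, $z=3/4$ and $t=T/2$, and let $T\to0$. The denominator tends to $1$, and $g_T(x,z)\sim\varphi_T(1/2)$ by Theorem~\ref{thm:env}. The acceptance probability is therefore asymptotic to $2^{-1/2}e^{-1/(8T)}$, which is about $10^{-11}$ at $T=1/200$. Time reversal gives the same asymptotics. On this input, Algorithm~\ref{alg:interp} accepts with probability above $0.49$. Table~\ref{tab:comp} collects the guarantees.

\begin{table}[ht]
\centering
\caption{Acceptance probabilities guaranteed for all parameter values.}
\label{tab:comp}
\begin{tabular}{lccc}
\toprule
Problem & Reference \cite{hs} & Without set-up & With set-up\\
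\midrule
Extrapolation from the boundary & about $0.70$ & $30/31$ & $1-\eps$\\
Interpolation, all endpoints & infimum $0$ & $1/3$ & $1-\eps$\\
Skeleton, piecewise linear barriers & not treated & -- & $1-\eps$\\
\bottomrule
\end{tabular}
\end{table}

There is also a gain at moderate parameter values. The experiment in \cite[Table~1]{hs} reports mean acceptance rates between $0.089$ and $0.512$. After scaling, each of its settings has $T=3/4$ and falls either in Case~II with $u\ge5/8$ or in Case~III with $t\ge1/4$. Since $d_{5/8}<0.0004$ and $d_{1/4}<0.103$, Theorem~\ref{thm:interp} guarantees more than $0.70$ at every one of those settings.

Algorithms~\ref{alg:extrap} and~\ref{alg:interp} are short and contain no nested rejection loops. Theorem~\ref{thm:main} is a complexity result: its constants were chosen to keep the proof simple, and the resulting tables are too large for direct use. All our bounds assume exact arithmetic, and we report no timing experiments.

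\section{Conclusion}
\label{sec:concl}

Exact interpolation and extrapolation in an interval can be carried out at an expected cost that does not depend on the parameters, and with acceptance probability arbitrarily close to one. Between piecewise linear barriers, the cost is bounded in terms of the number of pieces alone, however unlikely survival may be. The set-up exponent in Theorem~\ref{thm:main} is unlikely to be optimal. We do not know whether a single skeleton can be drawn in nearly linear total time, uniformly over all barriers.

\appendix

\section{Proof of Proposition \ref{prop:mono}}
\label{app:mono}

Let $\mathbb Q_x$ be the law of the Brownian bridge from $x$ to $y$ on $[0,t]$, conditioned to stay positive. Then $g_t(x,y)/q_t(x,y)$ is the $\mathbb Q_x$-probability of staying below $1$. Under each $\mathbb Q_x$ the path is a continuous strong Markov process, with transition densities
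\[
q_{s'-s}(v,w)\,q_{t-s'}(w,y)/q_{t-s}(v,y),\qquad 0\le s<s'<t,
\]
which do not depend on $x$. Given $x<x'$, run independent copies from $x$ and $x'$ until they first meet, and let the second follow the first from then on. This coupling preserves both laws and keeps the paths ordered. Hence $g_t(x,y)/q_t(x,y)$ is non-increasing in $x$. Its limit as $y\to0$ is $h_t(x)/\ell_t(x)$, which proves part~1.

Next,
\[
\frac{S_t(x,y)}x=\frac{1-e^{-2xy/t}}{x}\cdot\frac{g_t(x,y)}{q_t(x,y)}
\]
is non-increasing in $x$. By reflection, $S_t(x,y)/(1-x)$ is non-decreasing. Part~2 is trivial if $x\in\{0,1\}$ or $\theta=1$, so assume otherwise and put $x'=(1-\theta)x+\theta c$. If $x'\le x$, then $S_t(x',y)/S_t(x,y)\ge x'/x\ge1-\theta$. If $x'>x$, the same ratio is at least $(1-x')/(1-x)\ge1-\theta$. \qed

\section{Proof of Theorem \ref{thm:env}}
\label{app:env}

\emph{Upper bounds.} Pitt's theorem \cite{pitt} states that a Gaussian vector with non-negative covariances is associated; in particular, any two increasing events are non-negatively correlated. A Brownian bridge observed on a finite grid is such a vector. Staying at or above $0$ is an increasing event and staying at or below $1$ is a decreasing event, so the probability of both is at most the product of their probabilities. Refining the grid gives
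\[
S_t(x,y)\le\bigl(1-e^{-2xy/t}\bigr)\bigl(1-e^{-2(1-x)(1-y)/t}\bigr),
\]
that is, $g_t\le\bar g_t$. Dividing by $x$ and letting $x\to0$ gives $h_t\le\bar h_t$.

\emph{Lower bound for $h_t$.} Let $t\le1/2$ and $0<r<1$. Write
\[
h_t(r)=\sum_{k\ge0}\bigl[\ell_t(2k+r)-\ell_t(2k+2-r)\bigr].
\]
Since $\ell_t$ decreases on $[\sqrt t,\infty)$, the terms with $k\ge1$ are non-negative. With $\xi=2(1-r)/t$ we obtain
\begin{equation}
h_t(r)\ge\ell_t(r)-\ell_t(2-r)=e^{-r^2/(2t)}\bigl[r-(r+t\xi)e^{-\xi}\bigr].
\label{eq:twoimages}
\end{equation}
It follows that
\[
h_t(r)-(1-t)\bar h_t(r)\ge t\,e^{-r^2/(2t)-\xi}\bigl[r(e^\xi-1)-\xi\bigr].
\]
We have $(e^\xi-1)/\xi\ge e^{\xi/2}\ge e^{2(1-r)}$. The concave function $\log r+2(1-r)$ is non-negative at $r=1/4$ and at $r=1$. Hence $re^{2(1-r)}\ge1$ on $[1/4,1]$, and the lower bound holds there.

For $r<1/4$, Proposition~\ref{prop:mono} and \eqref{eq:twoimages} give
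\[
\frac{h_t(r)}{\bar h_t(r)}\ge\frac{h_t(r)}{\ell_t(r)}\ge\frac{h_t(1/4)}{\ell_t(1/4)}\ge1-7e^{-3/(2t)}\ge1-t .
\]
The last step holds because $7t^{-1}e^{-3/(2t)}$ increases on $(0,1/2]$ and $14e^{-3}<1$.

\emph{Lower bound for $g_t$.} Both $g_t$ and $\bar g_t$ are invariant under $(x,y)\mapsto(1-x,1-y)$, so we may assume $s:=x+y\le1$. For $0\le r\le s$,
\[
(2-r)^2-(2-s)^2=(s-r)(4-s-r)\ge s^2-r^2 .
\]
Therefore
\[
\int_{|x-y|}^s re^{-(2-r)^2/(2t)}\,dr
\le e^{-(2-s)^2/(2t)}\int_{|x-y|}^s re^{-(s^2-r^2)/(2t)}\,dr
=t\,e^{-(2-s)^2/(2t)}\bigl(1-e^{-2xy/t}\bigr).
\]
Now $\bar h_t(r)=\ell_t(r)-re^{-(2-r)^2/(2t)}$ and $(2-s)^2-(x-y)^2=4(1-x)(1-y)$. Thus
\[
\int_{|x-y|}^s\bar h_t(r)\,dr
\ge t\bigl(1-e^{-2xy/t}\bigr)\Bigl[e^{-(x-y)^2/(2t)}-e^{-(2-s)^2/(2t)}\Bigr]
=\sqrt{2\pi t^3}\;\bar g_t(x,y).
\]
The claim follows from \eqref{eq:gh} and the lower bound for $h_t$.

\emph{Sharpness.} Termwise differentiation gives
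\[
\lim_{y\to1}\frac{h_t(y)}{\bar h_t(y)}=\frac{h_t'(1)}{\bar h_t'(1)}
=\sum_{k\ge0}\bigl((2k+1)^2-t\bigr)e^{-2k(k+1)/t}=1-t+O(e^{-4/t}).
\]
Since $g_t(x,y)/\bar g_t(x,y)\to h_t(y)/\bar h_t(y)$ as $x\to0$, this bounds both infima from above. \qed

\section{Proof of Theorem \ref{thm:extrap}}
\label{app:extrap}

Let $t\le1/7$ and put $p=e^{-1/(2t)}\le e^{-7/2}<1/32$. Theorem~\ref{thm:env} gives $h_t\le E$, and step~1 samples from $E$ by inversion. We have $\int_0^1E=t(1-p)$, while \eqref{eq:twoimages} gives $\int_0^1h_t\ge t(1-2p)$. The acceptance probability is at least $(1-2p)/(1-p)>30/31$.

Let $t>1/7$ and put $N=\sqrt2(\pi t)^{3/2}e^{-\pi^2t/2}$. Since
\[
\sum_{k\ge3}k^2e^{-(k^2-1)\pi^2/14}=0.0319\ldots+0.0004\ldots+\cdots<\frac1{30},
\]
the sine series \eqref{eq:h} gives
\[
h_t(y)\le N\sin(\pi y)\Bigl[1+4e^{-3\pi^2t/2}\cos(\pi y)+\frac1{30}\Bigr]=E(y).
\]
After the possible sign change in step~2, $H$ has density $(1+\vartheta r)/2$ at $r\in[-1,1]$. Hence $Y$ has density proportional to $E$. Finally,
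\[
\int_0^1E=\frac{31}{30}\cdot\frac{2N}\pi,\qquad
\int_0^1h_t=\frac{2N}\pi\sum_{k\ge1,\ k\text{ odd}}e^{-(k^2-1)\pi^2t/2}\ge\frac{2N}\pi ,
\]
so the acceptance probability is at least $30/31$. \qed

\section{Proof of Proposition \ref{prop:approx}}
\label{app:approx}

Let $t>1/2$, so that $\pi^2t/2>2$. By \eqref{eq:large} and $|\sin(k\pi y)|\le k\sin(\pi y)$, the relative error for either kernel is at most
\[
\frac1{1-d_t}\sum_{k>m}k^2e^{-2(k^2-1)}\le4(m+1)^2e^{-2m^2-4m}\le e^{-2m^2}.
\]

Let $t\le1/2$, and put $r_*=\min\{r,1-r\}$ and $a_k=2k-1/2$. The remainder $h_t(r)-h_t^{(m)}(r)$ is the sum over $k>m$ of
\[
\ell_t(2k+r)-\ell_t(2k-r)\quad(r\le\tfrac12),\qquad
\ell_t(2k+r)-\ell_t(2k+2-r)\quad(r>\tfrac12).
\]
In both cases the two arguments are at distance $2r_*$ and lie in $[a_k,\infty)$. On that half-line $|\ell_t'|\le(a_k^2/t)e^{-a_k^2/(2t)}$. On the other hand, Theorem~\ref{thm:env} and the concavity of $r\mapsto1-e^{-r}$ give
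\[
h_t(r)\ge\tfrac12e^{-1/(2t)}\,r\bigl(1-e^{-4(1-r)}\bigr)\ge\tfrac12(1-e^{-2})\,r_*e^{-1/(2t)}\ge\tfrac25\,r_*e^{-1/(2t)}.
\]
The relative error is thus at most $5\sum_{k>m}(a_k^2/t)e^{-(a_k^2-1)/(2t)}$. Each summand increases with $t$ on $(0,1/2]$. Setting $t=1/2$ and using $a_k^2\le e^{a_k^2/2}$, we obtain the bound
\[
10\sum_{k>m}e^{1-a_k^2/2}\le20\,e^{-2m^2-3m-1/8}\le e^{-2m^2}.
\]
Integration in \eqref{eq:gh} transfers the same relative bound to $g_t$. \qed

\section{Proof of Theorem \ref{thm:interp}}
\label{app:interp}

The function $g_t(x,\cdot)g_u(\cdot,z)$ has integral $g_T(x,z)$. The variate $\sR(m,\sigma)$ has the three-dimensional Bessel transition density
\begin{equation}
\frac ym\,q_{\sigma^2}(m,y)=\frac{2y}{m\sigma\sqrt{2\pi}}\,e^{-(y^2+m^2)/(2\sigma^2)}\sinh\frac{my}{\sigma^2},\qquad y>0 .
\label{eq:chi}
\end{equation}

\emph{Case I.} The envelope inequality follows from the upper bound in Theorem~\ref{thm:env}. With $\mu_-=|ux-tz|/T$,
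\[
E(y)\propto e^{-y^2/(2\sigma^2)}\sinh\frac{xy}t\,\sinh\frac{zy}u
=\frac{y\,e^{-y^2/(2\sigma^2)}}{2\sigma^2}\int_{\mu_-}^{\mu}\sinh\frac{my}{\sigma^2}\,dm .
\]
So $E$ is proportional to a mixture of the densities \eqref{eq:chi}, with mixing density proportional to $me^{m^2/(2\sigma^2)}$ on $[\mu_-,\mu]$. Since $(\mu^2-\mu_-^2)/(2\sigma^2)=2xz/T$, inversion gives the stated variate $M$.

We have $\int q_t(x,y)q_u(y,z)\,dy=q_T(x,z)$ and $T\le1/3$. By the lower bound in Theorem~\ref{thm:env}, the acceptance probability is at least $(1-T)\Lambda$, where
\[
\Lambda=\frac{1-e^{-2(1-x)(1-z)/T}}{\bigl(1-e^{-2(1-x)/t}\bigr)\bigl(1-e^{-2(1-z)/u}\bigr)} .
\]
We show that $\Lambda\ge1/2$, without using $t\le u$. Put $a_1=(1-x)u/T$ and $a_2=(1-z)t/T$, so that $a_1+a_2=1-\mu\ge1/2$. Exchanging $(x,t)$ and $(z,u)$ preserves $\Lambda$ and swaps $a_1$ and $a_2$, so we may assume $a_1\ge1/4$. Let
\[
\xi=\frac{2(1-z)}u=\frac{2a_2T}{tu}\ge\frac{8a_2}T\ge24a_2 .
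\]
Then $\Lambda\ge(1-e^{-a_1\xi})/(1-e^{-\xi})$. If $a_2\ge1/8$, this is at least $1-e^{-3/4}>1/2$. If $a_2<1/8$, then $a_1\ge(1-2a_2)/2$, and concavity gives $1-e^{-a_1\xi}\ge(1-2a_2)(1-e^{-\xi/2})$. Also $e^{-12a_2}\le1-4a_2$ on $[0,1/8]$, by convexity. Hence
\[
\Lambda\ge\frac{1-2a_2}{1+e^{-\xi/2}}\ge\frac{1-2a_2}{1+e^{-12a_2}}\ge\frac12 .
\]

\emph{Case II.} The product formula $\sin(\pi y)=\pi y\prod_{k\ge1}(1-y^2/k^2)$ gives $\sin(\pi y)\le\pi ye^{-\pi^2y^2/6}$ on $[0,1]$. Together with $g_t\le q_t$ and \eqref{eq:large}, this proves the envelope inequality. Since $E(y)\propto y\sinh(xy/t)e^{-\kappa y^2/(2t)}$, formula \eqref{eq:chi} identifies the proposal. Moreover,
\[
\int_0^\infty q_t(x,y)\,ye^{-\pi^2y^2/6}\,dy=\int_{\RR}\varphi_t(y-x)\,ye^{-\pi^2y^2/6}\,dy
=x\kappa^{-3/2}e^{-\pi^2x^2/(6\kappa)} .
\]
Applying \eqref{eq:large} to $g_T$, we find that the acceptance probability is at least
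\[
\frac{1-d_T}{1+d_u}\cdot\bigl(\kappa e^{1-\kappa}\bigr)^{3/2}\cdot\frac{\sin(\pi x)}{\pi x}e^{\pi^2x^2/(6\kappa)} .
\]
Here $1<\kappa<1.55$, so the middle factor exceeds $(1.55e^{-0.55})^{3/2}>0.845$. By the product formula, the logarithm of the last factor is concave in $x^2$. Its minimum over $0\le x\le1/2$ is therefore attained at an endpoint, and the factor is at least $\min\{1,(2/\pi)e^{\pi^2/37.2}\}>0.83$. Finally, $0.845\times0.83>0.701$.

\emph{Case III.} The envelope inequality and the acceptance bound follow from \eqref{eq:large} and $\int_0^1\sin^2(\pi y)\,dy=1/2$. The variate $\sqrt\sU\cos(\pi\sU')$ is the first coordinate of a uniform point in the upper half of the unit disc. It has the semicircle density, so $Y$ has density $2\sin^2(\pi y)$.

The three bounds are at least $1/3$, $0.701\times0.648/1.352>0.335$ and $0.648/1.352^2>0.354$, respectively. The statement on cost follows from \eqref{eq:test}. \qed

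\section{Proofs of Lemmas \ref{lem:shrink} and \ref{lem:mass}}
\label{app:lemmas}

The function $P_i$ is a survival probability $S_{\tau_i}$ composed with affine maps that send $Q_{i-1}$ and $Q_i$ into $[0,1]$. As $S_{\tau_i}$ is symmetric, we can apply Proposition~\ref{prop:mono} to each free coordinate in turn. A prescribed coordinate does not move. This gives
\begin{equation}
P_i\bigl((1-\theta)\omega+\theta\omega'\bigr)\ge(1-\theta)^2P_i(\omega),
\qquad\omega,\omega'\in Q_{i-1}\times Q_i,\quad0\le\theta\le1 .
\label{eq:Pshrink}
\end{equation}
We also use $1-\theta\ge e^{-3\theta/2}$ for $0\le\theta\le1/2$.

\begin{proof}[Proof of Lemma \ref{lem:shrink}]
We may assume $\omega\in Q_{i-1}\times Q_i$, since otherwise $F_i(\omega)=0$. Put $\omega'=(c_{i-1},c_i)+\mathbf p/\theta$, so that $\Gamma_\theta\omega+\mathbf p=(1-\theta)\omega+\theta\omega'$. By \eqref{eq:scales}, the point $\omega'$ lies in $[-A_{i-1},B_{i-1}]\times[-A_i,B_i]$, and its two coordinates differ by at most $2\sigma_i$. Hence $V_i(\omega')\le2+1=3$. Since $V_i$ is convex and $V_i(\omega)\ge0$,
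\[
V_i(\Gamma_\theta\omega+\mathbf p)\le V_i(\omega)+3\theta .
\]
Combining this with \eqref{eq:Pshrink} and $(1-\theta)^2\ge e^{-3\theta}$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mass}]
\emph{Size of a cell.} Put $\Delta_i=\eta(2\rho_i/n+s_i)\le3\eta\rho_i$. We claim that any two points $\omega=(v,w)$ and $\omega'=(v',w')$ of the same cell satisfy
\begin{equation}
|w-w'|\le\Delta_i,\qquad\|\omega-\omega'\|_i\le3\eta .
\label{eq:diam}
\end{equation}
Indeed, $|v-v'|\le\eta\rho_{i-1}/n$. If $\chi_i=1$, then $\rho_{i-1}\le2\rho_i$ by \eqref{eq:scales}, and the increments $w-v$ and $w'-v'$ differ by at most $\eta\sigma_i=\eta s_i$. If $\chi_i=0$, then $|w-w'|\le\eta s_i$ and $\rho_{i-1}\le2\sigma_i$, so the increments differ by at most $3\eta\sigma_i$. In both cases \eqref{eq:diam} follows.

\emph{Bounds on a cell.} Let $\Gamma=\Gamma_{9\eta}\circ\Gamma_{3\eta}$. On each coordinate it is affine, with slope $J=(1-3\eta)(1-9\eta)\in[e^{-18\eta},1]$. For $\omega$ in the cell $(C,D)$ and $\|\mathbf p\|_i\le6\eta$, write
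\[
\Gamma_{3\eta}\omega^\circ=\Gamma_{3\eta}\omega+(1-3\eta)(\omega^\circ-\omega),\qquad
\Gamma\omega+\mathbf p=\Gamma_{9\eta}(\Gamma_{3\eta}\omega^\circ)+\bigl[\mathbf p+J(\omega-\omega^\circ)\bigr].
\]
By \eqref{eq:diam}, Lemma~\ref{lem:shrink} applies to the first identity with $\theta=3\eta$ and to the second with $\theta=9\eta$. In view of \eqref{eq:Fbar}, we obtain
\begin{equation}
F_i(\omega)\le\bar F_i(C,D)\le e^{73\eta}F_i(\Gamma\omega+\mathbf p).
\label{eq:sandwich}
\end{equation}
The left inequality proves the first assertion.

\emph{Total mass.} Define $\beta_n\equiv1$ and $\beta_{i-1}(v)=\int F_i(v,w)\beta_i(w)\,\nu_i(dw)$, so that $\beta_0(0)=Z$. Put $r_i=\eta\rho_i(3+2i/n)$, and note that $\Delta_i\le r_i\le5\eta\rho_i$. We prove by backward induction that
\begin{equation}
b_i(w)\le e^{91\eta(n-i)}\beta_i(\Gamma w+p)\qquad\text{for all }w\in\RR\text{ and }|p|\le r_i .
\label{eq:induction}
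\end{equation}
This is trivial for $i=n$. Assume it for some $i\ge1$. Fix $|p|\le r_{i-1}$ and a point $v$ in one of the intervals $C$; for any other $v$ we have $b_{i-1}(v)=0$.

Let $p'$ be the point of $[-(r_i-\Delta_i),\,r_i-\Delta_i]$ nearest to $p$. From $\rho_{i-1}\le\rho_i+\sigma_i$ we get
\[
r_{i-1}\le r_i-2\eta\rho_i/n+5\eta\sigma_i\le r_i-\Delta_i+6\eta\sigma_i .
\]
Hence $|p-p'|\le6\eta\sigma_i$, and so $\|(p,p')\|_i\le6\eta$.

Let $(v,w)$ lie in the cell $(C,D)$, and let $w'\in\chi_iC+D$. By \eqref{eq:diam}, $\Gamma w+p'=\Gamma w'+p''$ for some $|p''|\le r_i$. The induction hypothesis at $w'$ then gives $b_i(w')\le e^{91\eta(n-i)}\beta_i(\Gamma w+p')$. Maximizing over $w'$ and using \eqref{eq:sandwich},
\[
M_i(C,D)\le e^{73\eta+91\eta(n-i)}\,F_i(\Gamma v+p,\Gamma w+p')\,\beta_i(\Gamma w+p').
\]
Integrate over $w\in\chi_iv+D$ with respect to $\nu_i$, and sum over $D$. The left side becomes $b_{i-1}(v)$. Since $p'$ does not depend on $w$ or $D$, we may substitute $\Gamma w+p'$ as the variable of integration on the right, at the cost of a factor $J^{-1}\le e^{18\eta}$. At a prescribed final point, $w=\Gamma w=p'=0$ and no substitution is needed. This proves \eqref{eq:induction} for $i-1$.

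For $i=0$ we obtain $b_0(0)\le e^{91\eta n}Z\le e^{\eps/2}Z$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

\emph{The numbers $\alpha_i$ are probabilities.} Suppose $X\in Q$, $K=k(X)$ and $v=2^{-K}X$. Applying \eqref{eq:Pshrink} with $\omega'=0$ gives
\begin{equation}
P_i(v_{i-1},v_i)\ge4^{-K}P_i(X_{i-1},X_i).
\label{eq:dilate}
\end{equation}
By Lemma~\ref{lem:mass}, $\alpha_i\le F_i(v_{i-1},v_i)b_i(v_i)/M_i\le1$ for $i\ge1$. Since $V$ is convex and $V(0)=0$,
\begin{equation}
V(v)\le2^{-K}V(X)\le R .
\label{eq:level}
\end{equation}
If $K=0$, then $\alpha_0=1$. If $K\ge1$, then $V(X)>2^{K-1}R$, so
\[
V(X)-V(v)\ge(1-2^{-K})V(X)\ge(2^K-1)R/2\ge KR/2 .
\]
Hence $\alpha_0\le(2\cdot8^n\eps^{-1}e^{-R/2})^K=1$.

\emph{Every skeleton can be proposed.} Suppose $F(X)>0$, and put $v=2^{-k(X)}X$. Then $v\in Q$, and $F(v)>0$ by \eqref{eq:dilate}. All the quadratic and linear terms of $V(v)$ are non-negative, so by \eqref{eq:level} each is at most $R$. As $R\ge2$, it follows that
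\[
|v_i-v_{i-1}|\le\sqrt{2R}\,\sigma_i\le R\sigma_i,\qquad v_j/R\in[-A_j,B_j]
\]
for all $i$ and $j$. Therefore $-RA_i^*\le v_i\le RB_i^*$, which implies $|v_i|\le2R\rho_i$ and $|v_i-\chi_iv_{i-1}|\le2Rs_i$. Each pair $(v_{i-1},v_i)$ thus lies in a cell $(C,D)$. By Lemma~\ref{lem:mass},
\[
b_{i-1}(v_{i-1})\ge\nu_i(D)M_i(C,D)\ge\nu_i(D)F_i(v_{i-1},v_i)\,b_i(v_i).
\]
Backward induction shows that all the $b_i(v_i)$ and $M_i$ along $v$ are positive; in particular $b_0(0)>0$. The loop in Algorithm~\ref{alg:main} produces $v$ with density $\prod_iM_i/b_{i-1}(v_{i-1})$.

\emph{Exactness and acceptance.} A point $X$ with $F(X)=0$ is accepted with probability zero. A point with $F(X)>0$ can be accepted only when $K=k(X)$. The dilation contributes the Jacobian $2^{-Kn'}$, so the density of proposing and accepting $X$ is
\[
\Bigl(1-\frac\eps2\Bigr)\Bigl(\frac\eps2\Bigr)^K2^{-Kn'}\prod_{i=1}^n\frac{M_i}{b_{i-1}(v_{i-1})}\;\prod_{i=0}^n\alpha_i
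=\Bigl(1-\frac\eps2\Bigr)\frac{F(X)}{b_0(0)} .
\]
The output therefore has the required law. By Lemma~\ref{lem:mass}, the acceptance probability is
\[
\Bigl(1-\frac\eps2\Bigr)\frac Z{b_0(0)}\ge\Bigl(1-\frac\eps2\Bigr)e^{-\eps/2}\ge1-\eps .
\]

\emph{Cost of the set-up.} The minimizer $\gamma$ is unique, because $\cE$ is strictly convex in the free coordinates. If $\gamma_i$ is interior to $I_i$, then $\lambda_i=0$. For $i<n$ this means that the polygon through the points $(t_j,\gamma_j)$ has no corner at $t_i$. For $i=n$ it means that the last segment is horizontal. The polygon is thus a chain of segments joining endpoints of the intervals $I_j$, possibly followed by one horizontal segment. There are $O(n^2)$ such segments, and the feasibility and energy of each can be computed in $O(n)$ operations. Among the feasible chains, $\gamma$ has the least energy. A shortest-path computation in an acyclic graph therefore finds it in $O(n^3)$ operations. The numbers $\lambda_i$, $c_i$ and $\rho_i$ take $O(n^2)$ more.

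There are $O(R^2n^2/\eta^2)=O(R^2n^4/\eps^2)$ cells in total, and $R=O(n\log(2/\eps))$. By Proposition~\ref{prop:approx}, each value \eqref{eq:Fbar} takes $O(\sqrt{\log(1/\eta)})$ operations. Each maximum in \eqref{eq:rec} is a range maximum in the table of $b_i$, and takes $O(\log(2n/\eps))$ operations with a binary tree. For each pair $(i,C)$ on which $b_{i-1}>0$, we also prepare an alias table for the law of $D$. This takes time linear in the size of the table and permits sampling in constant time \cite[Section~III.4]{devroye86}. Part~1 follows.

\emph{Cost of a draw.} A trial consists of $O(n)$ elementary operations and $n$ series comparisons. By \eqref{eq:test} its expected cost is $O(n)$, and the expected number of trials is at most $2$. Given the skeleton, the $n$ pieces of the path are independent bridges, each conditioned to stay between two lines. The transformation \eqref{eq:doob} turns each of them into a bridge conditioned to stay in $[0,1]$. By Theorem~\ref{thm:interp} and the Markov property, every further time then has expected cost $O(1)$. \qed

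\begin{thebibliography}{99}

\bibitem{bpr08} A. Beskos, O. Papaspiliopoulos and G. O. Roberts. A factorisation of diffusion measure and finite sample path constructions. \emph{Methodol. Comput. Appl. Probab.} 10 (2008), 85--104.

\bibitem{bpr12} A. Beskos, S. Peluchetti and G. Roberts. $\eps$-Strong simulation of the Brownian path. \emph{Bernoulli} 18 (2012), 1223--1248.

\bibitem{bjl} J. Blanchet, J. Jin and H. Liu. Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330 (2026).

\bibitem{bs} A. N. Borodin and P. Salminen. \emph{Handbook of Brownian Motion: Facts and Formulae}, 2nd ed. Birkh\"auser, 2002.

\bibitem{botev} Z. I. Botev. The normal law under linear restrictions: simulation and estimation via minimax tilting. \emph{J. R. Stat. Soc. B} 79 (2017), 125--148.

\bibitem{chopin} N. Chopin. Fast simulation of truncated Gaussian distributions. \emph{Stat. Comput.} 21 (2011), 275--288.

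\bibitem{devroye81} L. Devroye. The series method for random variate generation and its application to the Kolmogorov--Smirnov distribution. \emph{Amer. J. Math. Management Sci.} 1 (1981), 359--379.

\bibitem{devroye86} L. Devroye. \emph{Non-Uniform Random Variate Generation}. Springer, 1986.

\bibitem{devroye10} L. Devroye. On exact simulation algorithms for some distributions related to Brownian motion and Brownian meanders. In \emph{Recent Developments in Applied Probability and Statistics}, 1--35. Physica-Verlag, 2010.

\bibitem{doob} J. L. Doob. Heuristic approach to the Kolmogorov--Smirnov theorems. \emph{Ann. Math. Statist.} 20 (1949), 393--403.

\bibitem{hs} R. Herbei and K. Somnath. Interval-constrained Brownian paths: exact interpolation and extrapolation. arXiv:2609.21943 (2026).

\bibitem{hz} S. Herrmann and C. Zucca. Exact simulation of first exit times for one-dimensional diffusion processes. \emph{ESAIM Math. Model. Numer. Anal.} 54 (2020), 811--844.

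\bibitem{lb} V. Liang and K. Borovkov. On Markov chain approximations for computing boundary crossing probabilities of diffusion processes. arXiv:2112.05268 (2021).

\bibitem{mb} H. Maatouk and X. Bay. A new rejection sampling method for truncated multivariate Gaussian random variables restricted to convex sets. In \emph{Monte Carlo and Quasi-Monte Carlo Methods}, 521--530. Springer, 2016.

\bibitem{mv} O. Mangoubi and N. K. Vishnoi. Sampling from log-concave distributions with infinity-distance guarantees. arXiv:2111.04089 (2021).

\bibitem{nfk} A. Novikov, V. Frishling and N. Kordzakhia. Approximations of boundary crossing probabilities for a Brownian motion. \emph{J. Appl. Probab.} 36 (1999), 1019--1030.

\bibitem{pitt} L. D. Pitt. Positively correlated normal variables are associated. \emph{Ann. Probab.} 10 (1982), 496--499.

\bibitem{pjr} M. Pollock, A. M. Johansen and G. O. Roberts. On the exact and $\eps$-strong simulation of (jump) diffusions. \emph{Bernoulli} 22 (2016), 794--856.

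\bibitem{psz} A. Py\'c, G. Serafin and T. \.Zak. Supremum distribution of Bessel process of drifting Brownian motion. arXiv:1501.03200 (2015). Theorem numbers refer to this version.

\bibitem{yd} B. Ycart and R. Drouilhet. Computing wedge probabilities. arXiv:1612.05764 (2016).

\end{thebibliography}
\end{document}
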